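# Exact Recovery of Minimal Sufficient Representations by a Noisy Linear Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be made to report its representation dimension by placing a learnable matrix $B$ before it and penalizing the rows of $B$. We determine when this count is exactly right for the version in which Gaussian noise is added to $BX$ and the network that follows is unrestricted. The response is bounded, and the log-density of the covariates is a bounded perturbation of a smooth, strongly concave function.

Suppose the perturbation is Hölder continuous with exponent above $1/2$. Then, for every measurable regression function and all small penalty levels, the population group lasso keeps exactly as many rows as the central mean subspace has dimensions. No irrepresentable, linearity or independence condition is needed, and the exponent $1/2$ is sharp. For a subquadratic power or logarithmic penalty $\rho$, the critical modulus of continuity is $\rho(1/h)^{-1/2}$.

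With a fixed link and a slowly decreasing penalty level, the empirical group lasso recovers the dimension when $d\le n^{1-\alpha}$, and its diagonal version recovers the relevant variables when $\log d\le n^{1-\alpha}$. For smooth links and unperturbed designs, the dimension is recovered at every local solution below a fixed objective level. Finally, no estimator of the dimension is consistent when the perturbation and the link are merely uniformly continuous.

*Keywords:* Central mean subspace, Group lasso, Information bottleneck, Interpretable neural networks, Selection consistency

## 1 Introduction

A fitted network is much easier to read if it uses its input $X\in\mathbb R^d$ through a few linear combinations, none of which can be dropped. The smallest sufficient set of combinations spans the central mean subspace (Cook and Li, 2002). The DeepIn method of Tan, Liu and Lin (2026) seeks its dimension $d_0$ during training. It fits $g(BX)$, with $g$ a deep network and $B$ a $d\times d$ matrix, and counts the rows of $B$ that survive a group lasso penalty. This raises a basic question: when is the number of surviving rows exactly $d_0$?

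The selection theorem of Tan, Liu and Lin does not settle it. Besides a Hölder link and a minimum signal strength for the network weights, it assumes an inequality for the spurious part of the estimator itself.

Other work leaves three gaps.

First, exact selection by a norm penalty usually restricts the dependence among covariates. Even in linear models, the lasso and the trace norm need irrepresentable conditions (Zhao and Yu, 2006; Bach, 2008). Dinh and Ho (2020) avoid such conditions for variables by adaptive reweighting, when the truth is a fixed analytic network.

Second, the closest results on learned representations use special designs or give only approximate rank. Chen, Li, Liu and Ruan (2023) obtain exact low rank in kernel learning when the relevant and irrelevant components of $X$ are independent. Tsikouras et al. (2025) treat second-order stationary points of networks with standard Gaussian inputs. Parkinson, Ongie and Willett (2023) bound the effective rank induced by linear layers. Chechik et al. (2005) find the exact rank of the information bottleneck for jointly Gaussian data.

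Third, classical dimension reduction relies on linearity and coverage conditions (Li, 1991), on a smooth link (Xia et al., 2002), or on a known dimension (Fukumizu, Bach and Jordan, 2009).

We study one modification of DeepIn,

$$Y\sim g(BX+N),\qquad N\sim N(0,I_d),\tag{1}$$

in which $N$ is injected during training and $g$ is not penalized. For designs with full support and Gaussian-type tails, we show that exact recovery then depends on the *continuity* of the design density. The strength of the dependence among covariates and the roughness of the link affect only how small the penalty must be.

The threshold for the group lasso is Hölder exponent $1/2$ (Theorems 1 and 3). For a fixed link, the conclusion carries over to finite samples in high dimension (Theorem 2). For smooth links and smooth, strongly log-concave designs, it carries over to accurate local solutions (Theorem 5). Some quantitative regularity is necessary for any method (Theorem 4).

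Noisy encoders come from the information bottleneck (Tishby, Pereira and Bialek, 1999; Alemi et al., 2017), and Dai et al. (2018) used them to prune neurons. Our main argument reveals the sufficient predictors through successive Gaussian observations, as in stochastic localization (Eldan, 2013), and bounds a maximal correlation (Rényi, 1959) at each scale. The new step is that optimality of $B$ itself bounds the variation of the link at every finer scale. This replaces a smoothness assumption on the link.

Section 2 defines the method. Section 3 gives selection consistency, Section 4 its limits, and Section 5 the result for local solutions. Section 6 concludes. All proofs are in the Supplementary Materials that follow.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The rows of $B$ are $B_{[i,]}$, and its singular values are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. The standard normal density is $\varphi$.

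## 2 Method

Let $|Y|\le1$ and

$$f(x)=E(Y\mid X=x)=g_0(B_0x),$$

where $B_0$ has $k\ge1$ orthonormal rows and $g_0:\mathbb R^k\to[-1,1]$ is measurable. Put $P=B_0^\top B_0$. Call a direction $y\ne0$ *redundant* if $g_0(\cdot+ty)=g_0$ almost everywhere for every real $t$. We treat two settings together.

- **(R) Representations.** No direction is redundant, so $k=d_0$. The matrix $B$ ranges over $\mathcal B=\mathbb R^{d\times d}$.
- **(V) Variables.** The rows of $B_0$ are coordinate vectors and no coordinate direction is redundant, so $k$ is the number of relevant variables. The class $\mathcal B$ consists of the diagonal matrices.

Every nonconstant $f$ can be written in both forms.

Let $\rho(s)=s^q$ with $0<q<2$, or $\rho(s)=\log(1+s^2)$. Given independent observations $(X_i,Y_i)$, the objective is

$$\mathcal R_n(B,g)=\frac1n\sum_{i=1}^nE_N\{Y_i-g(BX_i+N)\}^2+\lambda\sum_{j=1}^d\rho(|B_{[j,]}|),\tag{2}$$

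over $B\in\mathcal B$ and measurable $g:\mathbb R^d\to[-1,1]$. The choice $\rho(s)=s$ is the row penalty of DeepIn. The noise fixes the scale of $B$, which could otherwise be moved into $g$ at no cost. By universal approximation (Leshno et al., 1993), ReLU or rectified power networks of unrestricted width and clipped output give the same infimum.

After minimization over $g$, the population objective is $\varsigma^2=E\,\mathrm{Var}(Y\mid X)$ plus

$$\mathcal E(B)+\lambda\sum_{j}\rho(|B_{[j,]}|),\qquad \mathcal E(B)=E\,\mathrm{Var}\{f(X)\mid BX+N\}.\tag{3}$$

**Condition 1.** $EX=0$, and $X$ has density proportional to $e^{-V+\psi}$. Here $V\in C^2$, $K^{-1}I\preceq\nabla^2V\preceq KI$ and $|\psi|\le K$, for some $K\ge1$.

**Condition 2 (with exponent $a$).** $|\psi(x)-\psi(x')|\le K\rho(1/h)^{-a}$ whenever $|x-x'|\le h\le1$.

The constant $K$ may be arbitrarily large. Thus every centered nondegenerate Gaussian design is allowed, and $\psi$ can add several modes and strong nonlinear dependence. For $\rho(s)=s^q$, Condition 2 says that $\psi$ is Hölder with exponent $qa$.

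## 3 Selection consistency

**Theorem 1 (Exact recovery).** *Assume Conditions 1 and 2 with $a>1/2$, in either setting. There is $\lambda_0>0$, depending only on $(g_0,K,a,\rho)$, such that for $0<\lambda<\lambda_0$ every minimizer of (3) has exactly $k$ nonzero rows. The projection onto its row space tends to $P$ as $\lambda\to0$, and in setting (V) it equals $P$.*

The link may be discontinuous, and $\lambda_0$ does not depend on $d$. No thresholding or reweighting is used.

For the group lasso, the requirement is a Hölder exponent above $1/2$. Weight decay on a product of $L\ge2$ linear layers is equivalent to the penalty $\sum_i\sigma_i(B)^{2/L}$ (see Parkinson, Ongie and Willett, 2023). The product therefore has rank exactly $d_0$ once the exponent exceeds $1/L$.

The logarithmic penalty gives the variational information bottleneck with a linear encoder and an unrestricted decoder.

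**Corollary 1 (Information bottleneck).** *Let $Y$ take finitely many values, with conditional class probabilities bounded away from zero. Assume Conditions 1 and 2 with $\rho(s)=\log(1+s^2)$ and $a>1/2$, and put $\Sigma=\mathrm{Cov}(X)$. For all small $\lambda$, every maximizer of*

$$I(Y;BX+N)-\lambda\log\det(I+B\Sigma B^\top)$$

*has rank equal to the least rank of a matrix $A$ with $Y\perp X\mid AX$.*

For finite samples we use the group lasso and allow some optimization error.

**Definition 1.** Let $\rho(s)=s$. A pair $(\hat B,\hat g)$ is a *local solution* if:

1. the rows of $\hat B$ are orthogonal;
2. the derivative of $\mathcal R_n(\cdot,\hat g)$ with respect to each nonzero row, within $\mathcal B$, vanishes at $\hat B$;
3. $\mathcal R_n(\hat B,\hat g)\le\inf_g\mathcal R_n(\hat B,g)+\lambda^{10}$.

It is a *global solution* if also $\mathcal R_n(\hat B,\hat g)\le\inf_{B,g}\mathcal R_n+\lambda^{10}$.

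Every exact minimizer is a global solution. Indeed, rotating two non-orthogonal rows can lower the penalty, and $g$ can undo the rotation.

**Theorem 2 (Selection consistency).** *Let $\rho(s)=s$, and assume Conditions 1 and 2 with $a>1/2$. Keep $g_0$, $K$ and $a$ fixed, and let the rest of the model vary with $n$. Suppose that*

$$\lambda\to0,\qquad\lambda^2\log n\to\infty,\tag{4}$$

*and that, for some $\alpha\in(0,1)$, $d\le n^{1-\alpha}$ in setting (R) or $\log d\le n^{1-\alpha}$ in setting (V). With probability tending to one, every global solution has exactly $k$ nonzero rows. The projection onto its row space is within $o(1)$ of $P$, and in setting (V) it equals $P$.*

**Corollary 2.** *Under the assumptions of Theorem 2 in setting (V), fit the diagonal version and then fit the full version on the selected variables. With probability tending to one, this recovers both the set of relevant variables and $d_0$.*

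## 4 Limits of selection consistency

**Theorem 3 (Sharpness).** *For each penalty $\rho$ of Section 2, there is a model with $d=2$ and $k=1$ that satisfies Conditions 1 and 2 with $a=1/2$ and has the following property. In both settings, for all small $\lambda$, every minimizer of (3) has rank two. For $\rho(s)=s$ under (4), every global solution has rank two with probability tending to one.*

Hence the penalty $s^q$ is exact for all links and all designs of Condition 1 with $\gamma$-Hölder $\psi$ if and only if $\gamma>q/2$. In the counterexample, the law of an irrelevant variable oscillates together with the link. A coarse measurement of that variable is then a cheap substitute for a fine measurement of the relevant one.

The logarithmic penalty tolerates a modulus of continuity as weak as $\{\log(1/h)\}^{-a}$ with $a>1/2$. No method tolerates all moduli at once.

**Theorem 4 (No universal method).** *Consider all models with $d=2$ and $Y\in\{-1,1\}$ that satisfy Condition 1 and have uniformly continuous $\psi$ and $f$. No estimator $\hat d_n$ satisfies $\Pr(\hat d_n=d_0)\to1$ at every such model.*

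Theorem 4 is related to the hardness of conditional independence testing (Shah and Peters, 2020). Its proof is a diagonal argument of the kind used by Dembo and Peres (1994).

## 5 Implementations

Objective (2) can be optimized by stochastic gradients, with fresh noise in each mini-batch. It is nonconvex in $B$, so it matters whether a global solution is needed.

**Theorem 5 (Local solutions).** *Consider setting (R) with $\rho(s)=s$, tuning (4) and $d\le n^{1-\alpha}$ for some $\alpha\in(0,1)$. Assume Condition 1 with fixed $K$ and $\psi=0$. Let $g_0$ be fixed, with bounded first and second derivatives. There are $\epsilon_0,C>0$, depending only on $(g_0,K)$, such that the following holds with probability tending to one. Every local solution with $\mathcal R_n(\hat B,\hat g)\le\varsigma^2+\epsilon_0$ has exactly $d_0$ nonzero rows, and*

$$\Big\|\frac\lambda2(\hat B^\top\hat B)^{3/2}-E\{\nabla f(X)\nabla f(X)^\top\}\Big\|\le C\lambda^{2/3}.\tag{5}$$

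The level $\epsilon_0$ does not shrink with $n$. For fixed $d$, a large constant multiple of the identity, with its best $g$, lies below this level. Any descent method that starts there and stops at a local solution therefore returns the exact dimension.

Relation (5) also identifies the individual rows. When the nonzero eigenvalues $\mu_i$ of the gradient outer product are distinct, the rows align with its eigenvectors and have lengths asymptotic to $(2\mu_i/\lambda)^{1/3}$. This is an instance of the relation between weights and gradients proposed by Radhakrishnan et al. (2024).

## 6 Conclusion

With noise after the linear layer, a row penalty recovers the minimal representation dimension for every bounded measurable link. Within Condition 1, the only further requirement is a modulus of continuity for the design, and its critical exponent is set by the penalty.

These results concern the noisy model (1), not the original noise-free estimator. They do not cover compactly supported designs or a growing $d_0$. The tuning (4) is chosen for selection with an unrestricted $g$, and we claim no optimal prediction rate for it. For prediction, one would refit without noise at the selected dimension.

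## Supplementary Materials

### A. Preliminary lemmas

Write $Z=B_0X$, $U=(I-P)X$ and $T_B=BX+N$. Unless stated otherwise, the constants $c,C$, and the $o(1)$ terms as $\lambda\to0$, depend only on $(g_0,K,a,\rho)$. Let $\omega$ be the modulus of continuity of $\psi$. It is subadditive, so $\omega(r)\le(1+sr)\,\omega(1/s)$.

The statistic $B^\top T_B$ is sufficient for $X$, so $\mathcal E(B)$ depends only on $B^\top B$. In particular, a stack of members of $\mathcal B$ is equivalent to one member.

The function $t\mapsto\rho(\sqrt t)$ is strictly concave. Jensen's inequality, applied to each diagonal entry of $BB^\top$, gives

$$\Omega(B):=\sum_i\rho(\sigma_i(B))\le\sum_i\rho(|B_{[i,]}|),$$

with equality exactly when the rows are orthogonal. It follows that $\Omega$ is subadditive under stacking. It also follows that the minimizers of (3) are the minimizers of

$$F=\mathcal E+\lambda\Omega$$

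that have orthogonal rows. They exist because $F$ is continuous and coercive.

We use Gaussian concentration in the following form (Ledoux, 2001). Under a density proportional to $e^{-W}$ with $\nabla^2W\succeq H\succ0$, every $\phi$ with $\nabla\phi^\top H^{-1}\nabla\phi\le1$ satisfies $Ee^{t(\phi-E\phi)}\le e^{t^2/2}$.

**Lemma A1.** *Assume Condition 1.*

*(a) If $X,X'$ are conditionally independent copies given $T_B$, then for every $v\ne0$,*

$$E\Big[\exp\Big\{\frac{c\langle v,X-X'\rangle^2}{v^\top(I+B^\top B)^{-1}v}\Big\}\,\Big|\,T_B\Big]\le2.$$

*(b) With $r=|z-z'|$,*

$$\chi^2(P_{U\mid Z=z}\,\|\,P_{U\mid Z=z'})\le C\{\omega(r)^2+r^2\}e^{Cr^2}.$$

*(c) The density of $Z$ lies between $ce^{-C|z|^2}$ and $Ce^{-c|z|^2}$.*

*Proof.* (a) When $\psi=0$, the conditional potential has Hessian at least $K^{-1}(I+B^\top B)$, so concentration applies. Restoring $\psi$ multiplies the conditional density by at most $e^{2K}$, which is absorbed by decreasing $c$.

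(b) The likelihood ratio is proportional to $e^{h_1+h_2}$. Here $h_1(u)=V(z',u)-V(z,u)$ is $Kr$-Lipschitz and $|h_2|\le\omega(r)\le2K$. Let $h$ be $h_1+h_2$ centered under $P_{U\mid Z=z'}$. Since $Ee^h\ge1$,

$$\chi^2=\mathrm{Var}(e^h)/(Ee^h)^2\le E(e^h-1)^2\le Eh^2e^{2|h|}.$$

As in (a), the centered $h_1$ has sub-Gaussian norm at most $Cr$. This gives the bound.

(c) When $\psi=0$, the marginal is $e^{-W}$ with $K^{-1}I\preceq\nabla^2W\preceq KI$. The lower bound is Prékopa's theorem. The upper bound follows from $\nabla^2W=E(\nabla_z^2V\mid z)-\mathrm{Cov}(\nabla_zV\mid z)$. Restoring $\psi$ changes the marginal by a bounded factor. The minimizer $z_*$ of $W$ then satisfies $E|Z-z_*|\le C$, and $EZ=0$ gives $|z_*|\le C$. ∎

**Lemma A2.** *Let $W$ be generated from $A$ by a Markov kernel, and let $A'$ be an independent copy of $A$. If $E\phi(A)=0$, then*

$$\|E\{\phi(A)\mid W\}\|_2^2\le\|\phi(A)\|_2^2\;E\chi^2(P_{W\mid A}\,\|\,P_{W\mid A'}).$$

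*Proof.* Let $\ell(A,w)=dP_{W\mid A}/dP_W(w)$. Then $E(\phi\mid W=w)=E[\phi(A)\{\ell(A,w)-1\}]$. Apply the Cauchy–Schwarz inequality and integrate over $w$. Then use the convexity of $\chi^2$ in its second argument. ∎

**Lemma A3.** *Assume Condition 1. Then $\inf F=o(1)$. Moreover, there is a nondecreasing function $\vartheta$, depending only on $(g_0,K)$, with $\vartheta(0+)=0$ and*

$$|w|\le1,\ \ |Bw|\le1\quad\Longrightarrow\quad|Pw|\le\vartheta(\mathcal E(B)).\tag{6}$$

*In setting (V), $w$ is restricted to multiples of coordinate vectors. In both settings, $\sigma_k(BP)\to\infty$ as $\mathcal E(B)\to0$ with $B\in\mathcal B$.*

*Proof.* Approximate $g_0$ in $L^2(e^{-c|z|^2}dz)$ by a Lipschitz function, and evaluate that function at the noisy estimate of $Z$. By Lemma A1(c), $\mathcal E(sP)\to0$ as $s\to\infty$. Since $F(sP)=\mathcal E(sP)+\lambda k\rho(s)$, the first claim follows.

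Put $\xi(x,\nu)=f(x)-E(f\mid T_B=Bx+\nu)$. For $0\le t\le1$,

$$f(X+tw)-f(X)=\xi(X+tw,N-tBw)-\xi(X,N).$$

The likelihood ratio of the shifted pair with respect to $(X,N)$ has second moment at most $C$. For the $X$ component, this follows from $V(x)-2V(x-tw)+V(x-2tw)\le K$. The Cauchy–Schwarz inequality and Lemma A1(c) now give $\Psi(B_0w)\le C\mathcal E(B)^{1/2}$, where

$$\Psi(y)=\int_0^1\!\!\int|g_0(z+ty)-g_0(z)|\,e^{-C|z|^2}\,dz\,dt.$$

The function $\Psi$ is continuous, and it is positive at every nonzero $y$ that is not redundant. Compactness gives (6). For the last claim, apply (6) to $w/\max(1,|Bw|)$, where $w$ is an admissible unit vector in the range of $P$. ∎

### B. Proofs of Theorem 1 and Corollary 1

Decrease $a$ if necessary, keeping $a>1/2$, so that $1/s\le C\rho(s)^{-a}$ for $s\ge1$. The next lemma says that even free access to all the irrelevant coordinates is worth only $o(\lambda)$.

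**Lemma B1.** *For all large $s$ and all $\lambda>0$, every $B\in\mathcal B$ with $\sigma_k(BP)\ge s$ satisfies*

$$\mathcal E(B)+\lambda\Omega(BP)\ge\inf F-C\rho(s)^{1-2a}\lambda.\tag{7}$$

*Proof.* Put $A=BP$, $\Delta=F(A)-\inf F\ge0$ and

$$G=\|E(f\mid T_A,U)-E(f\mid T_A)\|_2^2.$$

Since $T_B=T_A+BU$, we have $\mathcal E(B)\ge\mathcal E(A)-G$.

Define $s_j$ by $\rho(s_j)=4^j\rho(s)$ for $j\ge0$. Let $\mathcal F_0$ be generated by $T_A$. Obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by adding the observation $s_jZ+N_j$, with fresh standard Gaussian noise. Put $D_j=E(f\mid\mathcal F_j)-E(f\mid\mathcal F_{j-1})$. Together these observations determine $Z$, so

$$f-E(f\mid\mathcal F_0)=\sum_{j\ge1}D_j\quad\text{in }L^2.$$

The observations in $\mathcal F_j$ come from a stack $A_j$ with $\Omega(A_j)\le\Omega(A)+2k\rho(s_j)$. Because $F(A_j)\ge\inf F$,

$$\|D_j\|_2^2\le\mathcal E(A)-\mathcal E(A_j)\le\Delta+2k\lambda\rho(s_j).\tag{8}$$

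Now condition on $\mathcal F_{j-1}$. The observations depend on $X$ only through $Z$, so the kernel from $Z$ to $U$ is unchanged. By Lemma A1(a), two conditionally independent copies satisfy $E\exp(cs_{j-1}^2|Z-Z'|^2)\le2$. For large $s$, Lemma A1(b) then gives

$$E\{\chi^2(P_{U\mid Z}\|P_{U\mid Z'})\mid\mathcal F_{j-1}\}\le C\{\omega(1/s_{j-1})^2+s_{j-1}^{-2}\}\le C\rho(s_j)^{-2a}.$$

The function $E(D_j\mid\mathcal F_{j-1},Z,U)$ does not depend on $U$, and it is centered given $\mathcal F_{j-1}$. Applying Lemma A2 to it conditionally yields

$$\|E(D_j\mid\mathcal F_0,U)\|_2\le\|E(D_j\mid\mathcal F_{j-1},U)\|_2\le C\rho(s_j)^{-a}\|D_j\|_2.$$

Sum over $j$, using (8) and $a>1/2$:

$$\sqrt G\le C\sqrt{\Delta+\lambda}\,\sum_{j\ge1}\rho(s_j)^{1/2-a}\le C\rho(s)^{1/2-a}\sqrt{\Delta+\lambda}.$$

Thus $G\le\theta(\Delta+\lambda)$, where $\theta=C\rho(s)^{1-2a}\le1$ for large $s$. The left side of (7) is at least $\inf F+\Delta-G\ge\inf F-\theta\lambda$. ∎

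**Proposition B2.** *Let $B\in\mathcal B$ have orthogonal rows and satisfy $F(B)\le\inf F+\eta$, where $0\le\eta\le\lambda^2$. For small $\lambda$, the following hold.*

*(i) $B$ has at least $k$ nonzero rows. The projection onto the span of the $k$ longest is within $o(1)$ of $P$, and in setting (V) it equals $P$.*

*(ii) Suppose the next longest row is $\sigma v^\top$, with $|v|=1$ and $\sigma>0$. Let $B(t)$ be $B$ with this row replaced by $tv^\top$. Then $\rho(\sigma)\le2\eta/\lambda$, and*

$$H(t):=\mathcal E(B(0))-\mathcal E(B(t))\le\lambda t^2/4,\qquad0\le t\le1.$$

*Proof.* Lemma A3 gives $\mathcal E(B)=o(1)$ and $\sigma_k(BP)\to\infty$. Since $\sigma_i(BP)\le\sigma_i(B)$, inequality (7) implies

$$\sum_{i>k}\rho(\sigma_i(B))\le\Omega(B)-\Omega(BP)=o(1).$$

Hence $|Bw|\le1$ for every unit vector $w$ orthogonal to the $k$ longest rows. Now (6) proves (i). We also obtain $\sigma=o(1)$ and $|Pv|=o(1)$.

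For (ii), condition on $T_{B(0)}$ and put $W_1=\langle v,X\rangle+N'$. The extra observation supplied by $B(t)$ can be realized as $W_t=tW_1+\sqrt{1-t^2}N''$. The $\chi^2$ divergence between its conditional laws at $W_1$ and $W_1'$ is

$$\exp\{t^2(W_1-W_1')^2/(1-t^2)\}-1.$$

By Lemma A1(a), this has mean at most $Ct^2$ for $t\le c$. Apply Lemma A2 to $E(f\mid T_{B(0)},W_1)-E(f\mid T_{B(0)})$ to get

$$H(t)\le Ct^2H(1).\tag{9}$$

Since $H$ is nondecreasing, (9) extends to all $t\le1$ after enlarging $C$.

Next apply (7) to $B(1)$, which is allowed because $B(1)^\top B(1)\succeq B^\top B$. Subadditivity gives $\Omega(B(1)P)\le\Omega(B)+\rho(|Pv|)$. Therefore

$$H(1)-H(\sigma)=\mathcal E(B)-\mathcal E(B(1))\le\eta+\lambda\rho(|Pv|)+o(\lambda)=o(\lambda).$$

By (9), $H(\sigma)=o(1)H(1)$. Hence $H(1)=o(\lambda)$, and (9) gives $H(t)\le\lambda t^2/4$.

Finally, compare $B$ with $B(0)$ and use $\rho(\sigma)\ge\sigma^2/2$:

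$$\lambda\rho(\sigma)\le H(\sigma)+\eta\le\lambda\rho(\sigma)/2+\eta.\qquad∎$$

Theorem 1 is the case $\eta=0$.

*Proof of Corollary 1.* If $Y$ is independent of $X$, the maximizer is $B=0$. Otherwise whiten $X$, which preserves Conditions 1 and 2 with a different $K$. The penalty becomes $\lambda\Omega(B)$.

Let $f$ be the vector of class probabilities, and redefine $\mathcal E(B)=I(Y;X)-I(Y;T_B)$. For nested observations, the decrease in $\mathcal E$ is the expected Kullback–Leibler divergence between the two conditional means of $f$. The probabilities are bounded below, so this divergence lies between two constant multiples of the squared Euclidean distance.

The proofs above use the squared loss only to pass between such risk differences and squared $L^2$ distances, and Lemma A2 applies to each component of $f$. They therefore hold with different constants. ∎

### C. Proofs of Theorem 2 and Corollary 2

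Let $\mathcal L_n(B,g)$ be the loss term in (2), and let $\mathcal L$ be its expectation. Then $\inf_g\mathcal L(B,g)=\varsigma^2+\mathcal E(B)$. The next proof uses the standard bound for Gaussian-smoothed empirical measures (Goldfeld et al., 2020).

**Lemma C1.** *Assume Condition 1, the tuning (4) and the bound on $d$ in Theorem 2. With probability tending to one:*

*(a) $|\mathcal L_n(B,g)-\mathcal L(B,g)|\le\lambda^{10}$ for all $g$ and all $B\in\mathcal B$ with $\|B\|_*\le R:=3/\lambda$;*

*(b) for all $g$, the first two derivatives of $\mathcal L_n(\cdot,g)$ and $\mathcal L(\cdot,g)$ along any $D\in\mathcal B$ with $\|D\|_F=1$ are bounded by $C$.*

*Proof.* By Lemma A1(a), $X$ is a centered sub-Gaussian vector. With probability tending to one, its empirical second-moment matrix has bounded operator norm in setting (R) and bounded diagonal in setting (V) (Vershynin, 2018). On this event, $n^{-1}\sum_i|DX_i|^2\le C\|D\|_F^2$ for all $D\in\mathcal B$. Differentiating the Gaussian kernel proves (b).

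For (a), first fix $B$, with singular values $\sigma_i$ and right singular vectors $v_i$. Expanding the square and using $|Y|,|g|\le1$ gives

$$E\sup_g|\mathcal L_n-\mathcal L|\le Cn^{-1/2}\int\{E\varphi(t-BX)^2\}^{1/2}dt.$$

Work in the left singular basis, and apply the Cauchy–Schwarz inequality against the centered normal density with variances $Q_i=1+CR\sigma_i$. The square of the integral is at most

$$\prod_i\frac{Q_i}{\sqrt{2Q_i-1}}\;E\exp\Big\{\sum_i\frac{\sigma_i^2\langle v_i,X\rangle^2}{2Q_i-1}\Big\}\le e^{CR^2}E\exp\Big\{\sum_i\frac{\sigma_i}{R}\frac{\langle v_i,X\rangle^2}{C}\Big\}\le2e^{CR^2}.$$

The last step uses convexity and $\sum_i\sigma_i\le R$. As $R^2=o(\log n)$, the expected supremum is at most $n^{-1/2+o(1)}$.

Put $\epsilon=n^{-\alpha/8}$. Every $B$ under consideration is within Frobenius distance $\epsilon$ of one of rank at most $r=\lceil R^2/\epsilon^2\rceil$. Hence there is a $2\epsilon$-net whose log-cardinality is at most $Crd\log n$ in setting (R), and at most $Cr\log(dn)$ in setting (V). Both are at most $n^{1-3\alpha/4+o(1)}$.

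At each net point, the bounded differences inequality bounds the probability of a deviation $\epsilon$ from the mean by $2\exp(-cn^{1-\alpha/4})$. A union bound and (b) show that the supremum in (a) is $O(\epsilon)=o(\lambda^{10})$. ∎

*Proof of Theorem 2.* Work on the event of Lemma C1. Comparison with $B=0$ shows that $\hat B$ and the population minimizers have nuclear norm at most $2/\lambda$. Thus

$$F(\hat B)\le\inf F+3\lambda^{10},\tag{10}$$

and Proposition B2 applies.

Suppose there is a $(k+1)$th nonzero row. Its length is $\sigma\le6\lambda^9$. By stationarity, $t\mapsto\mathcal L_n(\hat B(t),\hat g)$ has derivative $-\lambda$ at $\sigma$. By Lemma C1(b), moving to $t=\sigma+c\lambda$ lowers it by at least $c\lambda^2/2$. Lemma C1(a) and the near-optimality of $\hat g$ then give

$$\mathcal E(\hat B)-\mathcal E(\hat B(t))\ge c\lambda^2/2-3\lambda^{10}.$$

The left side is at most $H(t)\le\lambda t^2/4=O(\lambda^3)$, a contradiction. ∎

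*Proof of Corollary 2.* The first fit selects the relevant variables $Z$ with probability tending to one. Their density is proportional to $e^{-W+\tilde\psi}$. Here $W$ is as in Lemma A1(c), and $\tilde\psi(z)=\log E_0(e^\psi\mid Z=z)$, where $E_0$ refers to the density proportional to $e^{-V}$.

Lemma A1(b), applied to that density, shows that $\tilde\psi$ has modulus at most $C\{\omega(r)+r\}$ for $r\le1$. So $Z$ satisfies Conditions 1 and 2, and Theorem 2 applies to the second fit. ∎

### D. Proofs of Theorems 3 and 4

Write $X=(Z,U)\in\mathbb R^2$ and $\kappa(u)=\cos u-e^{-1/2}$. This function is even, has Gaussian mean zero, and is bounded by $2$.

*Proof of Theorem 3.* The constants $c,C$ in this proof depend only on $\rho$. Define $\nu_j$ by $\rho(\nu_j)=4^j$. The ratios $\nu_{j+1}/\nu_j$ are bounded below by a number greater than $2$. For a large constant $A$, put

$$g_0(z)=\sum_{j\ge j_0}2^{-j}\cos(\nu_jz),\qquad p(z,u)=\varphi(z)\varphi(u)\{1+Ag_0(z)\kappa(u)\},$$

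where $j_0$ is so large that $A|g_0|\le1/4$. Then $Z$ is standard normal, and the last factor of $p$ lies in $[1/2,3/2]$. Summing the bounds $2^{-j}\min(2,\nu_j|z-z'|)$ gives

$$|g_0(z)-g_0(z')|\le C2^{-J}\quad\text{whenever }|z-z'|\le1/\nu_J.\tag{11}$$

So Conditions 1 and 2 hold with $a=1/2$.

Suppose that a matrix of rank at most one satisfies $F\le\inf F+\lambda$ for arbitrarily small $\lambda$. It is equivalent to one row $b=(s,t)$ with $s\ge0$. By Lemma A3, $s\to\infty$ and $t/s\to0$. Put $T=sZ+N$, $m=E(g_0\mid T)$ and $v=\mathrm{Var}(g_0\mid T)$. Bayes' formula gives

$$\Phi(T,U):=E(f\mid T,U)=m+Av\,\frac{\kappa(U)}{1+Am\kappa(U)}.$$

Write $\mathcal E_*=\|f-\Phi\|_2^2$.

*Step 1: one row cannot exploit $U$.* We have $\mathcal E(b)=\mathcal E_*+\|\Phi-h_+\|_2^2$, where $h_\pm=h(T\pm tU)$ for a bounded function $h$. Let $\|\cdot\|_0$ and $E_0$ refer to independent standard normal $Z,U,N$. This norm is equivalent to $\|\cdot\|_2$. Since $\Phi$ is even in $U$,

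$$\|h_+-h_-\|_0\le2\|\Phi-h_+\|_0.$$

Put $r_1=(1+s^2)/(1+s^2+t^2)$ and $r_2=2r_1-1\in[0,r_1]$. If $h_l$ are the normalized Hermite coefficients of $h$, then

$$\|h_+-E_0(h_+\mid T)\|_0^2=\sum_lh_l^2(1-r_1^l)\le\sum_lh_l^2(1-r_2^l)=\tfrac12\|h_+-h_-\|_0^2.$$

Thus $\Phi$ is within $(1+\sqrt2)\|\Phi-h_+\|_0$ of a function of $T$. On the other hand, the formula for $\Phi$ gives $\|\Phi-E_0(\Phi\mid T)\|_0^2\ge cA^2Ev^2$. Hence $\mathcal E(b)\ge\mathcal E_*+cA^2Ev^2$.

*Step 2: two rows can.* The function $\Phi$ is $CAv$-Lipschitz in $U$, so

$$\mathcal E(\mathrm{diag}(s,L))\le\mathcal E_*+CA^2Ev^2/L^2.$$

Fix a large absolute constant $L$ and compare this matrix with $b$. Together with Step 1, this gives

$$A^2Ev^2\le C\lambda.\tag{12}$$

*Step 3: the scale of $b$.* Choose $J$ with $\nu_J\le|b|<\nu_{J+1}$, and put $r=s^2/(1+s^2)$. Then

$$E\,\mathrm{Cov}(\cos\nu_iZ,\cos\nu_jZ\mid T)=e^{-(\nu_i^2+\nu_j^2)/2}\{\cosh(\nu_i\nu_j)-\cosh(r\nu_i\nu_j)\}\ge0.$$

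For $i=j=J+1$ this is at least $c$. Therefore $Ev^2\ge(Ev)^2\ge c16^{-J}$.

Comparing $b$ with the row $(\nu_{J-1},0)$ and using (11) gives $\lambda(4^J-4^{J-1}-1)\le C4^{-J}$. So $\lambda\le C16^{-J}\le CEv^2$. By (12), $A^2\le C$, which is false for large $A$.

We have shown that, for small $\lambda$, every matrix within $\lambda$ of the infimum has rank two. The finite-sample claim follows from (10), whose proof uses only Condition 1. ∎

*Proof of Theorem 4.* Suppose that $\hat d_n$ is consistent at every model. Let $\mathbb P(m,g)$ have density $\{1+m(z)\kappa(u)\}\{1+yg(z)\}$ with respect to the law of a standard Gaussian pair and an independent random sign. Start from $m=0$ and $g=\frac12\cos z$.

At stage $j$, add $\epsilon_j\cos(\nu z)$ to both $m$ and $g$, where $\sum_j\epsilon_j\le1/8$. As $\nu\to\infty$, the new densities converge weakly in $L^2$ by the Riemann–Lebesgue lemma. The limit $\mathbb Q_j$ has the old design and the regression function

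$$g(z)+\frac{\epsilon_j^2\kappa(u)}{2\{1+m(z)\kappa(u)\}}.$$

This function is even in $u$, so if it had a single index, that index would be $z$ or $u$. It varies with $u$, and it equals the nonconstant $g(z)$ where $\kappa(u)=0$. Hence $d_0=2$ under $\mathbb Q_j$.

Choose $n_j>n_{j-1}$ with $\mathbb Q_j(\hat d_{n_j}=2)>0.9$. The $n_j$-fold product densities also converge weakly. We can therefore fix $\nu$ so that the new single-index model gives this event probability above $0.8$. Take all later $\epsilon_i$ so small that together they change the law of $n_j$ observations by less than $0.1$ in total variation.

The functions $m$ and $g$ converge uniformly. The limiting model is in the stated class and has $d_0=1$. Yet $\Pr(\hat d_{n_j}=2)>0.7$ for every $j$, a contradiction. ∎

### E. Proof of Theorem 5

Work on the event of Lemma C1, take $\epsilon_0\le1$, and write $B=\hat B$. Expectations below are over a fresh $(X,Y,N)$. The bound on the objective gives $\|B\|_*\le2/\lambda$ and $\mathcal E(B)\le2\epsilon_0$. Put

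$$M=B^\top B,\qquad\xi=\mathrm{Cov}(X,f\mid T_B),\qquad\Gamma=E\xi\xi^\top,\qquad e=\|P(I+M)^{-1/2}\|.$$

By (6), $e\le\vartheta(2\epsilon_0)$. We choose $\epsilon_0$ to make this small.

*Step 1: stationarity.* Let $g_B(t)=E(f\mid T_B=t)$. Its gradient at $T_B$ is $B\xi$. Hence the gradient of $\mathcal L(\cdot,g_B)$ at $B$ is $-2B\Gamma$.

Fix a nonzero row $\sigma_iv_i^\top$, and perturb it along a unit vector $w$. By Lemma C1, $(\mathcal L_n-\mathcal L)(\cdot,\hat g)$ is at most $\lambda^{10}$ in size along this segment and has bounded second derivative. Its first derivative is therefore $O(\lambda^5)$.

The derivative of $\mathcal L(\cdot,g)$ in this direction is $E[\{Y-g(T_B)\}^2N_i\langle w,X\rangle]$. Since $\|\hat g(T_B)-g_B(T_B)\|_2^2\le3\lambda^{10}$, replacing $\hat g$ by $g_B$ changes it by $O(\lambda^5)$. Stationarity thus gives

$$|2\sigma_i\Gamma v_i-\lambda v_i|\le C\lambda^5,\qquad\text{and hence}\qquad\big\|M\Gamma-\tfrac\lambda2M^{1/2}\big\|_*\le C\lambda^4.\tag{13}$$

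*Step 2: a conditional identity.* Let $\Sigma_T=\mathrm{Cov}(X\mid T_B)$ and $J=\Sigma_T^{-1}-M$. Concentration gives $\Sigma_T\preceq(M+K^{-1}I)^{-1}$, and the Cramér–Rao inequality gives $\Sigma_T^{-1}\preceq M+KI$. So $K^{-1}I\preceq J\preceq KI$.

Put $\mu=E(\nabla f\mid T_B)$, which lies in the range of $P$, and $r=f(X)-\mu^\top X$. By Lemma A1(a), the conditional fourth central moment of $Z$ is at most $Ce^4$. Taylor's formula for $g_0$ then gives

$$\mathrm{Var}(r\mid T_B)\le Ce^4,\qquad|P\xi|\le Ce^2.$$

Integration by parts under the conditional law gives $\mathrm{Cov}(MX+\nabla V,r\mid T_B)=E(\nabla r\mid T_B)=0$. Since $\xi=\Sigma_T\mu+\mathrm{Cov}(X,r\mid T_B)$,

$$(M+J)\xi-\mu=\mathrm{Cov}(JX-\nabla V,r\mid T_B).$$

The map $x\mapsto Jx-\nabla V(x)$ is $2K$-Lipschitz, so its component along any unit vector has bounded conditional variance. Therefore

$$|(M+J)\xi-\mu|\le Ce^2.\tag{14}$$

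*Step 3: the rank.* Put $Q=I-P$. Take the inner product of $(M+J)\xi-\mu$ with $Q\xi$ and average. Since $Q\mu=0$, the bounds (13) and (14) give

$$\tfrac\lambda2\,\mathrm{tr}(QM^{1/2})+K^{-1}\|Q\xi\|_2^2\le Ce^2\|Q\xi\|_2+C\lambda^4.$$

As $\mathrm{tr}(QM^{1/2})\ge\sigma_{k+1}(B)$, it follows that

$$\|\xi\|_2^2+\lambda\sigma_{k+1}(B)\le C(e^4+\lambda^4).\tag{15}$$

Let $\Lambda=E\nabla f\nabla f^\top$. Its range is that of $P$. Its nonzero eigenvalues are at least $c$, by Lemma A1(c) and the absence of redundant directions. Also $\|E\mu\mu^\top-\Lambda\|\le Ce^2$.

By (14) and (15), $\|M\xi-\mu\|_2\le C(e^2+\lambda^2)$. By (13), $M\Gamma M=\frac\lambda2M^{3/2}+O(\lambda^2)$. Together these give

$$\big\|\tfrac\lambda2M^{3/2}-\Lambda\big\|\le C(e^2+\lambda^2).\tag{16}$$

Weyl's inequality now gives $\sigma_k(B)\ge c\lambda^{-1/3}$. By the Davis–Kahan theorem, the projection $\hat P$ onto the top $k$ eigenvectors of $M$ satisfies $\|\hat P-P\|\le C(e^2+\lambda^2)$. Hence

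$$e^2\le\sigma_k(B)^{-2}+\|P(I-\hat P)\|^2\le C\lambda^{2/3}+Ce^4.$$

Since $e$ is small, $e^2\le C\lambda^{2/3}$, and (16) becomes (5).

Finally, (15) gives $\|\Gamma\|\le C\lambda^{4/3}$ and $\sigma_{k+1}(B)\le C\lambda^{1/3}$. If $\sigma_{k+1}(B)$ were positive, (13) would imply $\lambda\le C\lambda^{5/3}$, which is false for small $\lambda$. ∎

## References

Alemi, A., Fischer, I., Dillon, J. and Murphy, K. (2017). Deep variational information bottleneck. *ICLR*.

Bach, F. (2008). Consistency of trace norm minimization. *J. Mach. Learn. Res.* 9.

Chechik, G., Globerson, A., Tishby, N. and Weiss, Y. (2005). Information bottleneck for Gaussian variables. *J. Mach. Learn. Res.* 6.

Chen, Y., Li, Y., Liu, K. and Ruan, F. (2023). Kernel learning in ridge regression "automatically" yields exact low rank solution. arXiv:2310.11736.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* 30.

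Dai, B., Zhu, C., Guo, B. and Wipf, D. (2018). Compressing neural networks using the variational information bottleneck. *ICML*.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. *NeurIPS*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Fukumizu, K., Bach, F. and Jordan, M. (2009). Kernel dimension reduction in regression. *Ann. Statist.* 37.

Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* 66.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Leshno, M., Lin, V., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

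Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

Parkinson, S., Ongie, G. and Willett, R. (2023). ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598.

Radhakrishnan, A., Beaglehole, D., Pandit, P. and Belkin, M. (2024). Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science* 383.

Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Tan, Z., Liu, L. and Lin, H. (2026). Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041.

Tishby, N., Pereira, F. and Bialek, W. (1999). The information bottleneck method. *Allerton Conference*.

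Tsikouras, N., Pantis, Y., Mitliagkas, I. and Tzamos, C. (2025). A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.
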